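# Fuzzy Prototype Learning Without Adjustment: A Critical Fuzzifier and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive prototype learning builds a nearest-prototype classifier by clustering each class, for example with fuzzy *c*-means (FCM). For bounded classes at a positive distance from each other, it is known to need only a bounded number of prototypes, provided that badly placed cluster centers are replaced by their seeds. We show that this adjustment cannot be omitted.

In $R^d$, fixed points of FCM with a bounded number of centers suffice for every such distribution if and only if the fuzzifier $m$ is at most $1+2/d$. Above this value, a linearly separable distribution with a smooth density requires a number of centers, counted with multiplicity, that is polynomial in the sample size $n$. The exact order is $n^{2/(m+1)}$ when $d\ge2$ and $m>1+2/(d-1)$. For $d\ge4$ and $m>1+2/(d-3)$, we find the exact polynomial order of the number of prototypes that the unadjusted algorithm builds on a variant of this example, for every fixed number of FCM steps per round. The condensed nearest neighbor rule stores at most three samples in both examples. Finally, for $d\ge3$ and $m>1+2/(d-2)$, fixed points with $o(n^{2/(m+1)})$ centers are asymptotically no better than chance on two concentric spheres.

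**Keywords:** adaptive prototype learning, cluster-based prototypes, fuzzifier, fuzzy *c*-means, lower bounds

## 1 Introduction

Earlier work is reviewed in Section 1.1, and our results are stated in Section 1.2.

### 1.1 Background

A prototype classifier stores some labeled points and gives each test point the label of the nearest one. The condensed nearest neighbor (CNN) rule of Hart (1968) chooses these points from the training samples. Chang, Lin and Lu (2006) study it under two conditions: the data are bounded, and different classes lie at a positive distance from each other. They show that the number of prototypes is then bounded independently of the sample size, and they deduce consistency.

They obtain the same conclusions for linear adaptive prototype learning (LAPL), which repeatedly adds a seed to a class and clusters that class again (Theorems 13 and 14 in their Section 4.2). For this purpose LAPL has an adjustment step, governed by a parameter $f\in(0,1]$. If the new centers lie too close to other prototypes, or to samples of another class, they are replaced by the seeds. For $f=0$, a value included in their experiments, they prove only termination. The version of LAPL that they test uses fuzzy *c*-means (FCM; Bezdek, 1981), with a fuzzifier $m$ between 1.05 and 1.4 and at most 30 steps per round. Their paper leaves open whether the adjustment is necessary or merely convenient for the proof.

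Later theory deals mainly with prototypes that are samples (Flores-Velazco and Mount, 2019; Györfi and Weiss, 2020) or arbitrary points (Gunn and Kuncheva, 2019). It does not address where a clustering method is able to put them.

Several weaknesses of FCM are known. Klawonn and Höppner (2003) point out that a heavily populated cluster attracts the centers of other clusters, and our first example exploits this effect. Yu, Cheng and Huang (2004) give a criterion for the local stability of the solution in which every center equals the mean. For spherically symmetric data, their threshold becomes $m=d/(d-2)$. Winkler, Klawonn and Kruse (2011, 2012) study collapse to the mean in high dimensions. As we recall, the choice $m=1+2/d$ is suggested in that work on heuristic grounds. Blömer, Brauer and Bujna (2016) show that FCM can end at a poor local solution. These results describe bad outcomes that FCM may reach. A lower bound for classification must also exclude every good outcome, from every initialization and with a growing number of centers. We know of no earlier bound of this kind.

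### 1.2 Our Contributions

We first identify the fuzzifiers for which FCM centers alone can serve as a bounded set of prototypes. If $m\le1+2/d$, then for every bounded and separated distribution, a constant number of optimal centers eventually gives zero testing error. If $m>1+2/d$, there is a linearly separable distribution on which all fixed points with fewer than polynomially many centers misclassify the same set of positive probability. For $d\ge2$ and $m>1+2/(d-1)$, the number required on this example is $\Theta(n^{2/(m+1)})$.

We then turn to LAPL itself, with $t$ FCM steps per round. For $d\ge4$ and $m>1+2/(d-3)$, we give a distribution on which the unadjusted algorithm builds $\Theta(n^{\beta_t})$ prototypes, where

$$\beta_t=\frac{2}{m+1}\left(1-\Big(\frac{m-1}{2m}\Big)^{t}\right).$$

With $t=30$, the exponent is about 0.83 for $m=1.4$ and $d\ge9$, and about 0.98 for $m=1.05$ and $d\ge44$. The constant bound of Chang, Lin and Lu therefore fails at $f=0$ by a factor that can be almost linear in $n$.

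In these examples the misclassified set has a small probability. Our last result shows that the error can be one half, even when each class is uniform on a sphere. It rests on a global counterpart of the local criterion of Yu, Cheng and Huang.

Our proofs treat FCM memberships as Riesz potentials. The special role of the exponents $d$ and $d-2$ for such potentials is classical, as is the inversion used in Section 6 (Landkof, 1972).

Section 2 fixes notation and proves two sampling lemmas. Sections 3 and 4 treat the two sides of the critical value. Section 5 analyzes LAPL, Section 6 deals with spherical classes, and Section 7 concludes.

## 2 Fuzzy *c*-Means Prototypes

We are given $n$ independent, identically distributed labeled samples in $R^d$, with finitely many labels. The testing error $L(g)$ of a classifier $g$ is the probability that it misclassifies a new sample. Ties between prototypes are broken by a fixed order. A distribution is *bounded and separated* if the supports of its classes are compact and pairwise disjoint. These are the two conditions of Chang, Lin and Lu. We write "w.h.p." for "with probability tending to one as the sample size grows."

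Fix $m>1$ and put $s=2/(m-1)$. Then $sm=s+2$ and $s/(s+1)=2/(m+1)$. For $q>0$, the condition $m>1+2/q$ is equivalent to $s<q$.

A *configuration* is a list of centers $c_1,\dots,c_k$, possibly with repetitions. We define

$$u_j(x)=\frac{\|x-c_j\|^{-s}}{\sum_l\|x-c_l\|^{-s}},\qquad H(x)=\frac1k\sum_l\|x-c_l\|^{-s},\qquad w_j(x)=(k\,u_j(x))^m,\qquad a=k^{-1/s}.$$

If $x$ coincides with some centers, they share its membership equally and $H(x)=\infty$. At every other point,

$$w_j(x)=H(x)^{-m}\|x-c_j\|^{-s-2}.\tag{1}$$

If $x$ and all centers lie in a set of diameter $D$, then $H(x)\ge D^{-s}$. Since also $w_j\le k^m=a^{-s-2}$, there is a constant $C=C(D,m)$ such that

$$w_j(x)\le C\max\{\|x-c_j\|,a\}^{-s-2}.\tag{2}$$

If all centers other than $c_j$ are at distance at least 1 from $x$, then $ku_j(x)\ge1/(a^s+\|x-c_j\|^s)$, and so

$$w_j(x)\ge2^{-m}\max\{\|x-c_j\|,a\}^{-s-2}.\tag{3}$$

Let $z_1,\dots,z_N$ be the samples of one label. An *FCM step* simultaneously moves each $c_j$ to $\sum_iw_j(z_i)z_i/\sum_iw_j(z_i)$, leaving it in place if the denominator is zero. A configuration is *stationary* if the step does not change it, that is, if $\sum_iw_j(z_i)(c_j-z_i)=0$ for all $j$.

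After the memberships are eliminated (Hathaway and Bezdek, 1995), the FCM objective is proportional to

$$J=\frac1N\sum_{i=1}^N H(z_i)^{-2/s}.$$

Its gradient in $c_j$ is $\frac{2}{kN}\sum_iw_j(z_i)(c_j-z_i)$, so its minimizers are stationary.

**Definition 1** *An FCM classifier of size at most $k$ is a nearest-prototype classifier in which the prototypes of each label form a stationary configuration for the samples of that label, lie in the convex hull of those samples, and number at most $k$ when counted with multiplicity.*

The first lemma limits how closely samples can crowd around a center.

**Lemma 2** *Let $z_1,\dots,z_N$ be drawn independently from a distribution of bounded support that gives every ball of radius $r$ a probability of at most $C_0r^q$. Let $0<p<q$. Then there is an integer $M$ such that the following hold w.h.p.*

*(a) For every $z\in R^d$, the sum of $\|z_i-z\|^{-p}$ over all but the $M$ samples nearest to $z$ is at most $MN$.*

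*(b) For every $z\in R^d$ and $b>0$, we have $\sum_i\max\{\|z_i-z\|,b\}^{-p}\le M(N+b^{-p})$.*

*(c) If $p=s$, then for every configuration with $k\le N/(4M)$, at least $N/2$ samples satisfy $H(z_i)\le4M$.*

**Proof:** Choose $\alpha\in(p,q)$ and put $r_1=(\log N/N)^{1/\alpha}$. Consider cubic grids of sides $2^ir_1\le2$, for $i\ge0$. Only polynomially many of their cubes meet the support.

A cube of side $r_1$ has expected count $O(N^{-\gamma})$ for some $\gamma>0$. It therefore contains at least $M_0$ samples with probability $O(N^{-\gamma M_0})$. A cube of side $r\in[r_1,2]$ has expected count $O(Nr^\alpha)$. For large $M_0$, the Chernoff bound shows that its count exceeds $M_0Nr^\alpha$ with probability at most $2^{-M_0Nr^\alpha}\le2^{-M_0\log N}$.

We take $M_0$ large, apply the union bound, and cover each ball of radius at most 1 by boundedly many grid cubes. This gives a constant $M_1\ge1$ such that, w.h.p., every closed ball of radius $r$ contains at most $M_1(1+Nr^\alpha)$ samples. For $r>1$ this is trivial.

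Hence, for $\ell\ge2M_1$, the $\ell$th nearest sample to $z$ is at distance at least $(\ell/(2M_1N))^{1/\alpha}$. Since $\sum_{\ell\le N}(N/\ell)^{p/\alpha}=O(N)$, part (a) follows, and (b) is immediate from it.

For (c), discard the $M$ samples nearest to each center. This removes at most $N/4$ samples. The sum of $H$ over the others is at most $MN$, so at most $N/4$ of them have $H>4M$. □

**Lemma 3** *Let $z_1,\dots,z_N$ be drawn independently from a distribution $\lambda$ on a bounded set $K$, and put $v_j(x)=u_j(x)^m(c_j-x)$. There is a constant $C=C(K,d,m)$ such that, w.h.p., for all $k\le N$, all configurations in $K^k$, and all $j$,*

$$\Big\|\frac1N\sum_iv_j(z_i)-\int v_j\,d\lambda\Big\|\le C\sqrt{\frac{k\log N}{N}}.$$

**Proof:** Fix $x$, and write $r_j=\|x-c_j\|$ and $r=\min_l r_l$. Let all centers move at speed at most 1. While $r>0$, the derivative of $\log u_j$ is at most $2s/r$ in absolute value. Thus the derivative of $v_j$ has norm at most $1+2sm\,u_j^m r_j/r$. This is at most $1+2sm$, because $u_j^m\le(r/r_j)^{s+2}$. Moreover, $v_j$ is continuous in the configuration and vanishes when $r=0$.

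So $v_j(x)$ is bounded, and it is Lipschitz in the largest displacement of a center, with constants independent of $x$ and $k$. In this metric, $K^k$ has a $1/N$-net of size $(CN)^{dk}$. Hoeffding's inequality for each coordinate, with a union bound over the net, $j$ and $k$, gives the result. □

## 3 Fuzzifiers up to the Critical Value

The *optimal* FCM classifier with $k$ centers per label uses any global minimizer of $J$ for each label. If a label has at most $k$ distinct samples, we use those samples as its prototypes.

**Theorem 4** *Let $1<m\le1+2/d$. For every bounded and separated distribution in $R^d$, there is a $k_0$ such that, almost surely, for all large $n$ and all $k\ge k_0$, the optimal FCM classifier with $k$ centers per label has zero testing error.*

**Proof:** Here $s\ge d$. Let $\delta$ be the least distance between the supports of two classes, and put $\varepsilon=\delta/3$. Fix a class with support $A$ of diameter $D$. It suffices to show that every point of $A$ is within $\varepsilon$ of a prototype of this class, and that every such prototype is within $\varepsilon$ of $A$.

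Cover $A$ by finitely many balls of radius $\varepsilon/4$ centered in $A$. By the law of large numbers, there is a $\tau>0$ such that, almost surely for large $n$, every ball of radius $\varepsilon/2$ centered in $A$ contains at least a fraction $\tau$ of the samples of the class. This settles the case of at most $k$ distinct samples, so we assume that there are more. All optimal centers then lie in the convex hull of the samples, since projecting an outside center onto the hull decreases $J$.

Take a cube $Q\supset A$, divide it into $\ell^d$ equal subcubes with $\ell=\lfloor k^{1/d}\rfloor$, and place at least one center in each. For this configuration and $x\in Q$,

$$H(x)\ge C^{-1}\int_Q(\|x-z\|+C/\ell)^{-s}\,dz,$$

where $C$ depends only on $Q$. Since $s\ge d$, the right side tends to infinity with $k$, uniformly in $x$. Thus $\min J\to0$ as $k\to\infty$, uniformly over the samples. On the other hand, if some point of $A$ has no center within $\varepsilon$, then $J\ge\tau(\varepsilon/2)^2$. For large $k$, this cannot happen at a minimizer.

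Now let $c_j$ be an optimal center that is not a sample. The function $J$ is smooth in $c_j$ near this position. Using $\Delta\|x\|^{-s}=s(s+2-d)\|x\|^{-s-2}$, we find

$$\Delta_{c_j}J=\frac{2}{kN}\sum_iw_j(z_i)\big[(s+2)u_j(z_i)-(s+2-d)\big].\tag{4}$$

This is nonnegative at a minimizer, and not all the weights vanish. Some sample therefore has $u_j(z_i)\ge2/(s+2)$. Since $u_j(z_i)\le D^s\|z_i-c_j\|^{-s}/k$, we obtain $\|z_i-c_j\|\le D((s+2)/(2k))^{1/s}$, which is below $\varepsilon$ for large $k$. □

## 4 Fuzzifiers above the Critical Value

When $s<d$, the function $\|x\|^{-s}$ is locally integrable. As a result, $H$ remains bounded on most of a cluster with a bounded density, however many centers are placed in it. By (1), such a cluster keeps pulling on every center. We use this pull to empty a lighter cluster of the same class.

### 4.1 A Linearly Separable Example

Let $e$ be the first coordinate vector, and let $A_0,A_1,A_2$ be the closed unit balls centered at $0$, $20e$ and $26e$. Fix a smooth probability density $\psi$ supported in $A_0$. For $0<\theta\le1/8$, let $P_\theta$ be the distribution with feature density

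$$(\tfrac12-\theta)\,\psi(x)+\theta\,\psi(x-20e)+\tfrac12\,\psi(x-26e),$$

with label 1 on $A_0\cup A_1$ and label 2 on $A_2$. The classes are linearly separable. CNN stores at most one sample from each ball, since the balls have diameter 2 and are at least 4 apart.

Samples in $A_0$ are called *heavy*, and samples in $A_1$ *light*. W.h.p., there are at least $n/4$ heavy samples and between $\theta n/2$ and $2\theta n$ light ones. Let $K$ be the convex hull of $A_0\cup A_1$, which has diameter 22. We call $c\in K$ *forward* if $\langle c,e\rangle>10$.

From now on, $\kappa$ and $C$ denote positive constants, small and large respectively, whose values may change between occurrences. They do not depend on $n$, $k$, $\theta$ or the configuration.

**Lemma 5** *Suppose that both labels have prototypes, those of label 1 lying in $K$ and those of label 2 in $A_2$. Then $A_0$ and $A_2$ are classified correctly. If no prototype of label 1 is forward, all of $A_1$ is misclassified. If some prototype of label 1 is within distance 1 of $A_1$, all of $A_1$ is classified correctly.*

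**Proof:** A point of $A_0$ is within 22 of every point of $K$ and at least 24 from $A_2$. A point of $A_2$ is within 2 of its own prototypes and at least 4 from $K$. A point of $A_1$ is between 4 and 8 from each prototype of label 2. Its nearest prototype of label 1 is at distance at least 9 in the first case, and at most 3 in the second. □

### 4.2 A Polynomial Lower Bound

Let $\lambda$ be the distribution of class 1 under $P_\theta$. The next lemma holds uniformly in the number of centers.

**Lemma 6** *Let $s<d$, and let $\theta$ be sufficiently small in terms of $d$, $m$ and $\psi$. Every configuration in $K^k$ with a forward center has an index $j$ such that*

$$\int w_j(x)\,\langle c_j-x,e\rangle\,d\lambda(x)\ge\kappa.$$

**Proof:** Let $F$ be the set of indices of the forward centers, and put $\nu=|F|/k$. Write $H=H_F+H_R$, where $H_F$ consists of the terms indexed by $F$. Define

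$$G(x)=\frac1k\sum_{j\in F}w_j(x)\langle c_j-x,e\rangle=\frac1s\,H(x)^{-m}\,\partial_eH_F(x).$$

It suffices to prove that $\int G\,d\lambda\ge\kappa\nu$.

On $A_0$, equation (1) gives $G\ge9\cdot22^{-s-2}\,\nu H^{-m}$. Since $s<d$, we have $\int H\psi\,dx\le C$. Jensen's inequality then yields

$$\int G(x)\psi(x)\,dx\ge\kappa\nu.\tag{5}$$

On $A_1$ we use cancellation. For $h\in[0,\infty]$, let

$$\varphi(h)=\int_0^h\max\{r,22^{-s}\}^{-m}\,dr.$$

Both $\varphi$ and $\varphi'$ are bounded and Lipschitz, and $\varphi'(H)=H^{-m}$ on $K$. Hence

$$sG=\partial_e\big[\varphi(H)-\varphi(H_R)\big]-\big[\varphi'(H)-\varphi'(H_R)\big]\,\partial_eH_R.$$

Each bracket is at most $CH_F$ in absolute value. The centers that are not forward lie at least 9 from $A_1$, so $\|\nabla H_R\|\le C$ there. The function $\varphi(H)$ is continuous, and away from the centers it has the bounded gradient $\frac sk\sum_jw_j(x)(c_j-x)$. The first bracket is thus Lipschitz on $A_1$, and we may integrate it by parts. We obtain

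$$\Big|\int G(x)\psi(x-20e)\,dx\Big|\le C\int_{A_1}H_F\,dx\le C\nu,\tag{6}$$

where the last step again uses $s<d$. By (5) and (6), $\int G\,d\lambda\ge((1-2\theta)\kappa-2\theta C)\nu$. Taking $\theta$ small completes the proof. □

**Theorem 7** *Let $m>1+2/d$, and let $\theta>0$ be a sufficiently small constant. Under $P_\theta$, w.h.p., every FCM classifier of size at most $\kappa(n/\log n)^{1/(2m+1)}$ has testing error $\theta$.*

**Proof:** Suppose that a stationary configuration for label 1 has $k\le n/4$ centers, one of which is forward. For the index $j$ of Lemma 6, we have $\|\int v_j\,d\lambda\|\ge\kappa k^{-m}$, while the sample mean of $v_j$ is zero. Lemma 3 gives $\kappa k^{-m}\le C\sqrt{k\log n/n}$, and hence $k^{2m+1}\ge\kappa n/\log n$. Smaller stationary configurations have no forward center, so Lemma 5 applies. □

Theorems 4 and 7 together show that $1+2/d$ is the critical fuzzifier in every dimension. For the common choice $m=2$, a bounded number of centers always suffices in the plane, but not in three dimensions.

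### 4.3 The Exact Order

For a center $c_j$ of label 1, let $W_0$ and $W_1$ be the sums of $w_j$ over the heavy and the light samples. We apply Lemma 2(c) to the heavy samples, conditionally on their number, and use (1). If $s<d$, then w.h.p.,

$$W_0\ge\kappa_0n\tag{7}$$

for every center of every configuration in $K^k$ with $k\le\kappa n$. All values of $k$ considered below are $o(n)$, so (7) is available throughout.

**Theorem 8** *Let $d\ge2$ and $m>1+2/(d-1)$, and let $\theta>0$ be a sufficiently small constant. Under $P_\theta$, w.h.p., every FCM classifier of size at most $\kappa n^{2/(m+1)}$ has testing error $\theta$, and some FCM classifier of size at most $Cn^{2/(m+1)}$ has testing error zero.*

**Proof:** Here $s+1<d$. Let $c_j$ be a forward center of a stationary configuration. We use (2), (7), and Lemma 2(b) for the light samples with $p=s+1$. They give

$$0=\sum_iw_j(z_i)\langle c_j-z_i,e\rangle\ge9W_0-\sum_{z_i\text{ light}}w_j(z_i)\|z_i-c_j\|\ge9\kappa_0n-C(\theta n+a^{-s-1}).$$

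For small $\theta$, this forces $k^{(m+1)/2}=a^{-s-1}\ge\kappa n$. The first assertion follows from Lemma 5.

For the second, let $z_*$ be the first light sample. The density is bounded and $s+1<d$. The law of large numbers, conditionally on $z_*$, therefore gives

$$\sum_{z_i\ne z_*}\|z_i-z_*\|^{-s-1}\le Cn\quad\text{w.h.p.}\tag{8}$$

Take $k=\lceil C'n^{2/(m+1)}\rceil$. By choosing $C'$ large, we can make $na^{s+1}$ smaller than any given constant. In particular, (8) then places every other sample at least $2a$ from $z_*$.

Let $\Omega$ be the set of configurations in $K^k$ such that $\|c_1-z_*\|\le a$, and $c_2=\dots=c_k$ is not forward. This set is compact and convex. The FCM step is continuous on it, because $c_1\ne c_2$ throughout $\Omega$ and the denominators are positive by (7).

We check that the step maps $\Omega$ into itself. By (3), $w_1(z_*)\ge2^{-m}a^{-s-2}$. Every other sample satisfies $\|z_i-c_1\|\ge\|z_i-z_*\|/2$. By (2) and (8), the new distance from $c_1$ to $z_*$ is at most

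$$\frac{1}{w_1(z_*)}\sum_iw_1(z_i)\|z_i-z_*\|\le Cna^{s+2}\le a.$$

The other centers remain equal to each other. They are at least 9 from all light samples, so they have $W_1\le C\theta n$. Their new first coordinate is at most $1+20W_1/W_0$, which is at most 10 for small $\theta$.

Brouwer's theorem now gives a stationary configuration in $\Omega$. We use the sample mean as the prototype of label 2, and Lemma 5 shows that the testing error is zero. □

## 5 Adaptive Prototype Learning Without Adjustment

LAPL stops FCM after a fixed number $t$ of steps, so its prototypes need not be stationary. One might hope that a new seed then remains near the place where it is needed. This section determines how many prototypes must accumulate before that happens.

For $f=0$, a sample is *absorbed* if it is strictly closer to some prototype of its own label than to every prototype of another label. The unadjusted algorithm has three steps.

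**A1** *Start:* Give each label one prototype, the mean of its samples.

**A2** *Test:* Stop if every sample is absorbed.

**A3** *Refresh:* For each label with an unabsorbed sample, append one such sample to its prototypes and perform $t$ FCM steps on the samples of that label. Go to A2.

Our results hold for every rule for choosing the sample in A3. Stopping FCM early at an exact fixed point does not change its output.

To guarantee termination at $f=0$, Chang, Lin and Lu add a *futility test*. A refresh is cancelled, and its seed is barred from later use, if some new center is not the nearest prototype to any sample of its label. Centers that pass this test are distinct, so no further adjustment applies when $f=0$. Our lower bound holds with or without the test.

Let $P'_\theta$ be obtained from $P_\theta$ by making the light part uniform on the disk $A_1\cap\{x:\langle x,e\rangle=20\}$. Throughout this section, $d\ge4$ and $m>1+2/(d-3)$. We put $p=s+2$, so that

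$$p<d-1,\qquad \beta_t=\frac{s}{s+1}(1-p^{-t}).$$

We use the following calculation twice. If $b_0=k^{-1/s}$ and $b_{i+1}=Bnb_i^p$, then

$$b_t=(Bn)^{(p^t-1)/(p-1)}\,b_0^{\,p^t}=\big[(Bn)^{\beta_t}/k\big]^{p^t/s}.\tag{9}$$

**Lemma 9** *Fix $t\ge1$ and a sufficiently small $\theta>0$. Under $P'_\theta$, the following holds w.h.p. Suppose that a center of label 1 undergoes $t$ successive FCM steps, and that at each step the configuration consists of at most $\kappa n^{\beta_t}$ points of the convex hull of the samples of label 1. Then the center is not forward after these steps.*

**Proof:** Define the depth of a center $c$ as $h=20-\langle c,e\rangle\ge0$, and put $b=\max\{h,a\}$. Every light sample is at least $h$ from $c$. By (2), and Lemma 2(b) with $q=d-1$,

$$W_1\le C_1(\theta n+b^{-p}).$$

Choose $\theta$ so that $C_1\theta\le\kappa_0/4$. Light samples have depth zero and heavy samples have depth at least 19. By (7), the depth after one step satisfies

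$$h'\ge\frac{19}{1+W_1/W_0}\ge\frac{19}{5/4+C_1/(\kappa_0nb^p)}\ge\min\{12,\ \kappa_1nb^p\},$$

where $\kappa_1=3\kappa_0/C_1$. The last inequality follows by considering whether $C_1/(\kappa_0nb^p)$ exceeds $1/4$.

Let $k_*$ bound the number of centers during the $t$ steps. Define $b_0=k_*^{-1/s}$ and $b_{i+1}=\kappa_1nb_i^p$. For large $n$ we have $\kappa_1n\,12^p\ge12$. By induction, the depth after $i\ge1$ steps is then at least $\min\{12,b_i\}$. If $k_*\le12^{-s}(\kappa_1n)^{\beta_t}$, then (9) gives $b_t\ge12$, and the center is not forward. □

**Theorem 10** *Let $d\ge4$, $m>1+2/(d-3)$ and $t\ge1$ be fixed, and let $\theta>0$ be a sufficiently small constant. Under $P'_\theta$, the following hold w.h.p. for LAPL with $f=0$, for every choice of seeds.*

*(a) With or without the futility test, the classifier at the end of each round has testing error $\theta$, and absorbs no light sample, as long as label 1 has at most $\kappa n^{\beta_t}$ prototypes.*

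*(b) Without the futility test, the algorithm stops after $\Theta(n^{\beta_t})$ rounds, with $\Theta(n^{\beta_t})$ prototypes.*

**Proof:** By Lemma 5, only light samples can be unabsorbed, so label 2 is never refreshed. At the end of every round, the prototypes of label 1 are the output of $t$ FCM steps. This is also true of the initial mean, with $k=1$. Lemmas 9 and 5 give (a) and the lower bound in (b).

For the upper bound, suppose that the algorithm reaches a refresh with $k=\lceil C'n^{\beta_t}\rceil$ centers, and let $z_*$ be the new seed. Since $z_*$ is unabsorbed, all older centers start at distance at least 4 from it. After any step of this refresh, each older center has undergone at least $t+1$ steps. As $k=o(n^{\beta_{t+1}})$, Lemma 9 shows that it is not forward. Thus the older centers stay at least 4 from $z_*$ throughout the refresh.

Let $c_k$ be the center that starts at $z_*$, and put $b=\max\{\|c_k-z_*\|,a\}$. By (3), $w_k(z_*)\ge2^{-m}b^{-p}$. A sample with $\|z_i-z_*\|>2b$ is at least $\|z_i-z_*\|/2$ from $c_k$, so (2) gives $w_k(z_i)\le C\|z_i-z_*\|^{-p}$. After one step, the distance from $c_k$ to $z_*$ is therefore at most

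$$2b+Cb^p\sum_{\|z_i-z_*\|>2b}\|z_i-z_*\|^{-s-1}\le2b+Cb^p(n+b^{-s-1})\le C(b+nb^p).$$

Here we used Lemma 2(b), with exponent $s+1$, for the light samples. Each heavy sample contributes at most 1 to the sum.

Since $k=o(n^{s/(s+1)})$, we have $nb^{s+1}\ge na^{s+1}\ge1$ for large $n$. The new value of $b$ is thus at most $C_2nb^p$, where $C_2$ does not depend on $C'$. Initially $b=a$. By (9), taking $C'=C_2^{\beta_t}$ ensures that $b\le1$ after $t$ steps. By Lemma 5, every sample is then absorbed and the algorithm stops. □

Lemma 9 also explains what happens on this example when $f>0$. The number of prototypes is then bounded, and all light samples are absorbed at the end. W.h.p., the final prototypes of label 1 therefore cannot be an output of FCM. The algorithm succeeds only when the adjustment discards the clustering and restores the seeds.

## 6 Spherically Symmetric Classes

We now show that neither a light cluster nor a small error is essential. Let $\sigma$ be the uniform distribution on the unit sphere. The key fact is that, for $s\le d-2$, dilating a configuration always increases the FCM objective for $\sigma$.

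**Lemma 11** *Let $d\ge3$ and $s\le d-2$, and put*

$$I=\int\sum_{j=1}^ku_j(x)^m\langle c_j-x,c_j\rangle\,d\sigma(x).$$

*Then $I>0$ unless all centers are zero. If $s<d-2$ and all centers lie in the unit ball, then $I\ge\kappa k^{-m}\sum_j\|c_j\|^2$.*

**Proof:** For $y\in R^d$, define

$$Q_j(y)=1-2\langle y,c_j\rangle+\|c_j\|^2\|y\|^2,\qquad S=\sum_jQ_j^{-s/2},\qquad E=S^{-2/s},\qquad \tilde u_j=Q_j^{-s/2}/S.$$

If $c_j=0$, then $Q_j=1$. Otherwise $Q_j(y)=\|c_j\|^2\|y-c_j^*\|^2$, where $c_j^*=c_j/\|c_j\|^2$. Away from the poles $c_j^*$, differentiation gives

$$\nabla E=2\sum_j\tilde u_j^m\,(\|c_j\|^2y-c_j),$$

$$\Delta E=2(d-2-s)\sum_j\tilde u_j^m\|c_j\|^2+\frac{2m}{s}\,S^{-m-1}\|\nabla S\|^2.\tag{10}$$

On the unit sphere, $Q_j(x)=\|x-c_j\|^2$ and $\tilde u_j=u_j$. Hence $2I$ is the average outward derivative of $E$ on the sphere. We apply the divergence theorem to the unit ball with small balls around the poles removed. Since $\nabla E$ is bounded, the flux around the poles tends to zero. It follows that $I$ is a fixed positive multiple of $\int_{\|y\|<1}\Delta E\,dy$.

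Both terms in (10) are nonnegative. If some $c_j\ne0$, then $S$ is real analytic and nonconstant on the connected complement of the poles. The second term is then positive almost everywhere, so $I>0$.

Finally, if all $\|c_j\|\le1$ and $\|y\|\le1/2$, then $1/4\le Q_j(y)\le9/4$, and so $\tilde u_j(y)\ge3^{-s}/k$. Integrating the first term of (10) over this smaller ball gives the last assertion. □

A configuration is stationary for a distribution $\lambda$ if $\int u_j(x)^m(c_j-x)\,d\lambda(x)=0$ for all $j$.

**Theorem 12** *Let $d\ge3$ and $m\ge1+2/(d-2)$. Let $\lambda$ be spherically symmetric about the origin, with a finite first moment and no atom at the origin. For every $k$, the only stationary configuration for $\lambda$ is $c_1=\dots=c_k=0$.*

**Proof:** The zero configuration is stationary by symmetry. For any other configuration, Lemma 11 and scaling show that $\sum_ju_j(x)^m\langle c_j-x,c_j\rangle$ has a positive average on every sphere centered at the origin. Its integral under $\lambda$ is therefore positive, whereas stationarity would make it zero. □

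For example, FCM with $m=2$ has no other fixed point on a standard Gaussian distribution in four or more dimensions. The range of $m$ cannot be enlarged. If $s>d-2$, the analogue of (4) for $\sigma$ is negative at the zero configuration for large $k$, because $u_j=1/k$ there. A minimizer of the objective is then a different stationary configuration.

For finite samples, the collapse persists up to the same order of size as in Theorem 8.

**Theorem 13** *Let $d\ge3$ and $m>1+2/(d-2)$. Let two equally likely classes be uniform on the spheres of radii $1$ and $1/2$ about the origin. There is a $\kappa>0$ such that, for every $\varepsilon>0$, w.h.p., every FCM classifier $g$ of size at most $\kappa n^{2/(m+1)}$ satisfies $L(g)\ge1/2-\varepsilon$.*

**Proof:** Let $z_1,\dots,z_N$ be the samples of the outer class, so that $N\ge n/4$ w.h.p. Let $c_1,\dots,c_k$ be stationary for them. Lemma 2 applies with $q=d-1$.

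*Step 1: The centers stay away from the sphere.* Fix $j$, and put $h=1-\|c_j\|$ and $r_i=\|z_i-c_j\|\ge h$. Since $c_j$ is a weighted mean of unit vectors,

$$\sum_iw_j(z_i)r_i^2=(1-\|c_j\|^2)\sum_iw_j(z_i)\le2h\sum_iw_j(z_i).$$

By (1) and Lemma 2(c), the left side is at least $\kappa N$.

Choose $\gamma\in(0,1)$ with $s+1+\gamma<d-1$. By (2), each term $h\,w_j(z_i)$ is at most $Ca^{-s-1}$. When $r_i>0$, it is also at most $Ch^\gamma r_i^{-s-1-\gamma}$. We use the first bound for the $M$ samples nearest to $c_j$, and the second, with Lemma 2(a), for the others. This gives

$$\kappa N\le C\big(k^{(m+1)/2}+h^\gamma N\big).$$

If the constant in the bound on the size is small enough, then $h\ge h_0$ for a constant $h_0>0$.

*Step 2: All centers approach the origin.* By Step 1, the functions $w_j(x)(c_j-x)$ are bounded and Lipschitz on the unit sphere, with constants independent of $k$ and the configuration. The law of large numbers holds uniformly over such functions. Hence there are random variables $\eta_n\to0$ in probability, not depending on the configuration, such that

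$$\Big\|\int w_j(x)(c_j-x)\,d\sigma(x)\Big\|\le\eta_n\quad\text{for all }j.\tag{11}$$

Lemma 11 now gives $\frac1k\sum_j\|c_j\|^2\le C\eta_n$. By Step 1 again, on the unit sphere we have

$$|H-1|\le\frac Ck\sum_j\|c_j\|\le C\sqrt{\eta_n}.$$

Let $U(c)=\int\|x-c\|^{-s}\,d\sigma(x)$. From (1), (11) and the last estimate, $\|\nabla U(c_j)\|\le C\sqrt{\eta_n}$ for every $j$. The function $U$ is radial, and $\Delta U\le-s(d-2-s)2^{-s-2}$ in the open unit ball. The divergence theorem therefore gives $\|\nabla U(c)\|\ge\kappa\|c\|$ there. Thus $\max_j\|c_j\|\le C\sqrt{\eta_n}$.

*Step 3: Such prototypes cannot separate the spheres.* Let $\sigma'$ be uniform on the inner sphere. Let $V_j$ be the set of points whose nearest prototype, among those of both labels, is $c_j$. If $V_j$ is nonempty, it is convex and contains $c_j$. Any ray from $c_j$ that meets the outer sphere in $V_j$ therefore also meets the inner sphere in $V_j$.

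If $x$ is uniform on the sphere of radius $R\in\{1/2,1\}$, the direction of $x-c_j$ has density

$$\frac{\|x-c_j\|^d}{R^{d-2}\langle x,x-c_j\rangle}$$

relative to the uniform distribution on directions. By Step 2, this is $1+o(1)$, uniformly in $x$ and $j$. Hence $\sigma'(V_j)\ge(1-o(1))\sigma(V_j)$. The sets $V_j$ are disjoint, so the same inequality holds for their union $V$. Finally,

$$L(g)=\tfrac12\big(1-\sigma(V)\big)+\tfrac12\sigma'(V)\ge\tfrac12-o(1).\qquad\square$$

## 7 Conclusion

The constant bound on the number of LAPL prototypes does not extend to $f=0$. Without adjustment, FCM can require a nearly linear number of centers on a problem that CNN solves with three samples. For stationary configurations, a bounded number of centers suffices for all bounded and separated distributions exactly when $m\le1+2/d$.

Our lower bounds count the centers with which FCM is run, so they do not cover methods that merge or prune centers afterwards. Theorem 4 concerns global minimizers and does not assert that LAPL finds them. We have not determined the exact exponent for $P_\theta$ when $d-1\le s<d$, where only Theorem 7 applies, and we have not treated the version of LAPL based on *k*-means.
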